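# A Time-Optimal Approximation Scheme for k-Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coleman and Wirth gave a polynomial time approximation scheme (PTAS) for metric Correlation Clustering with at most $k$ clusters, and hence for $k$-Consensus Clustering. The fastest published scheme, due to Karpinski and Schudy, takes time $2^{O(k^6/\epsilon^2)}n^2$. This paper determines how the running time for $k$-Consensus Clustering must depend on $k$ and $\epsilon$. A randomized algorithm finds a $(1+\epsilon)$-approximation in time
$$\min\{k,1/\epsilon\}^{O(k/\epsilon)}\; n\log^2 n ,$$
and under Gap-ETH the factor $\min\{k,1/\epsilon\}^{\Omega(k/\epsilon)}$ is necessary.

The algorithm also accepts a lower and an upper bound on the size of each cluster, and meets them exactly. A second, slower scheme handles such bounds for arbitrary weights in $[0,1]$, with or without the triangle inequality.

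## 1 Introduction

We give matching upper and lower bounds on the time needed to approximate $k$-Consensus Clustering. The work has three aspects.

**Application** Someone who merges several clusterings into one may need to control the sizes of the output clusters as well as their number, for instance when each cluster is to be handled by one machine. Our schemes allow any interval of sizes for each cluster. In particular, Theorem 2 extends the main theorem of Coleman and Wirth [7] to size constraints, drops its metric hypothesis, and has a running time whose degree is independent of $k$ and $\epsilon$.

**Answering a theoretical question** Consensus Clustering is APX-hard [5], but it has a PTAS for each fixed $k$ [4, 7, 17]. What is the true cost of increasing $k$ or decreasing $\epsilon$? Theorems 1 and 3 show that, under Gap-ETH, it is
$$2^{\Theta\left((k/\epsilon)\log\min\{k,\,1/\epsilon\}\right)} .$$
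This is $2^{\Theta(1/\epsilon)}$ for fixed $k$, and $2^{\Theta(k)}$ for small fixed $\epsilon$. When both parameters grow, the logarithm cannot be removed.

**Theoretical techniques** The $1/\epsilon^2$ in the exponent of [17] comes from additive approximation of dense constraint problems. Our main algorithm avoids that tool. Consensus weights form a matrix that is both positive semidefinite and entrywise nonnegative. The first property lets $1/\epsilon$ sample points describe a cluster. The second lets us cut the description into fragments and move them between clusters, which removes a factor $\log k$ from the exponent.

## 2 Background

### 2.1 Problem definitions

Let $V$ be a set of $n$ points and let $k\ge2$. A *$k$-clustering* $\mathcal X=(X_1,\dots,X_k)$ is a partition of $V$ in which empty parts are allowed. Let $M^{\mathcal X}_{uv}$ be $1$ if $u$ and $v$ share a cluster, and $0$ otherwise.

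An instance of MIN-$k$-CC is a symmetric rational matrix $W\in[0,1]^{V\times V}$ with unit diagonal. The cost to be minimized is
$$F(\mathcal X)=\sum_{u,v\in V}\bigl|W_{uv}-M^{\mathcal X}_{uv}\bigr| .$$
The sum is over ordered pairs, so $F$ is twice the usual objective. The instance is *metric* if $1-W$ obeys the triangle inequality.

In $k$-Consensus Clustering we are given $m$ clusterings of $V$, each with any number of clusters, and $W$ is the average of their matrices. Then $F(\mathcal X)$ is proportional to the total Mirkin distance from $\mathcal X$ to the inputs. We count arithmetic operations and assume random access to the inputs' cluster labels.

*Size constraints* are integer intervals $I_1,\dots,I_k\subseteq\{0,\dots,n\}$. A $k$-clustering is *feasible* if its clusters can be numbered so that $|X_i|\in I_i$. We assume that a feasible clustering exists, and write OPT for the least cost of one. The ordinary problem has $I_i=\{0,\dots,n\}$ for all $i$.

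### 2.2 Observations

Identify a set with its indicator vector. Write $e_u$ for a unit vector, $W_u$ for a row of $W$, and $|x|_1$ for the $\ell_1$ norm. Put $\langle x,y\rangle=x^{\mathsf T}Wy$, so that $|\langle x,y\rangle|\le|x|_1|y|_1$. Then
$$F(\mathcal X)=\langle V,V\rangle+\sum_i|X_i|^2-2\sum_i\langle X_i,X_i\rangle. \tag{2.1}$$
This is the identity by which [7] separates cluster sizes from the rest of the objective.

The matrix of a clustering is a sum of matrices $xx^{\mathsf T}$. A consensus matrix is therefore positive semidefinite, and $\|x\|=\langle x,x\rangle^{1/2}$ is a seminorm. Define the *score* of a set $Q$ against a vector $y$ by
$$g(Q,y)=2\langle Q,y\rangle-\langle y,y\rangle=\langle Q,Q\rangle-\langle Q-y,Q-y\rangle. \tag{2.2}$$
The score is affine in $Q$. For semidefinite $W$ it is at most $\|Q\|^2$, and it falls short by only the *square* of the distance from $Q$ to $y$. If $y\ge0$, adding a point to $Q$ cannot lower the score, and deleting one lowers it by at most $2|y|_1$.

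### 2.3 Prior work on Consensus Clustering and Correlation Clustering

Table 1 lists the approximation schemes for a bounded number of clusters.

*Table 1: Schemes for MIN-$k$-CC. Results of this paper are marked (∗).*

| Source | Instances | Size constraints | Time |
|---|---|---|---|
| Giotis, Guruswami [14] | 0/1 weights | no | $n^{O(9^k/\epsilon^2)}$ |
| Bonizzoni et al. [4] | consensus | no | polynomial for fixed $k,\epsilon$ |
| Coleman, Wirth [7] | metric | no | polynomial for fixed $k,\epsilon$ |
| Karpinski, Schudy [17] | 0/1, consensus | no | $2^{O(k^6/\epsilon^2)}n^2$ |
| Theorem 1 (∗) | consensus | yes | $\min\{k,1/\epsilon\}^{O(k/\epsilon)}n\log^2n$ |
| Theorem 2 (∗) | all weights | yes | $f(k,\epsilon)\cdot$ polynomial |
| Theorem 3 (∗), lower bound | consensus | no | $\min\{k,1/\epsilon\}^{\Omega(k/\epsilon)}$ |

When the number of clusters is unrestricted, Azgor et al. [2] give a $(1.21+\epsilon)$-approximation for Consensus Clustering. They also show that $O(1/\epsilon^2)$ sampled inputs suffice, and we use their reduction. Puleo and Milenkovic [22] give constant-factor algorithms for Correlation Clustering with a cap on cluster sizes.

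Nearly tight bounds are known for a neighbouring problem. Euclidean $k$-means has a scheme with factor $2^{\tilde O(k/\epsilon)}$, and conditional lower bounds of the form $2^{(k/\epsilon)^{1-o(1)}}$ [6, 19]. For metric min-sum clustering, Gap-ETH excludes the factor $2^{o(k/\epsilon)}$ [18].

### 2.4 Outline of paper

Section 3 explains the ideas and Section 4 states the main algorithm. Section 5 analyses it and treats arbitrary weights. Section 6 proves the lower bound. Deferred proofs are in the Appendix.

## 3 Proof Techniques

### 3.1 The upper bound

Once each optimal cluster is approximated by a vector, (2.1) and (2.2) reduce the problem to a minimum-cost matching. Several ingredients of this approach are known.

- Approximating a mean from $1/\epsilon$ samples is due to Inaba, Katoh and Imai [15].
- Sampling centres and then assigning points by a flow is standard in constrained $k$-means [3, 8] and squared Euclidean min-sum clustering [10, 16].
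- Representative points come from [10], and control of cluster sizes by a matching from [7].
- Sampling inversely to degree has been used for Correlation Clustering by Assadi and Wang [1].

The main difficulty is that saying which cluster each of the $k/\epsilon$ samples belongs to takes $k^{k/\epsilon}$ guesses. When $k>1/\epsilon$ this is too many. We break the sample of each cluster into *strands*. Points of one strand can be reached from one another by short random walks, so only the first point of a strand is expensive to find. Different strands barely interact, so two strands that serve equally many points may be exchanged. It is then enough to draw the strands in any order, and the number of orders pays for their first points.

### 3.2 The lower bound

We pack $q=\Theta(\log\min\{k,1/\epsilon\})$ Boolean variables into one block of points, a familiar device in fine-grained reductions. The cluster that the block joins encodes all $q$ values. Weak ties to $k$ large anchors give each clause a list of acceptable clusters. A clause gains by joining a block in one of those clusters, and it can do so only if the block's values satisfy it.

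## 4 The Algorithm

Until Section 5.4, $W$ is positive semidefinite. We assume that $t=1/\epsilon$ is an integer, $t\ge2$, and aim for the ratio $1+O(\epsilon)$.

A *plan* is a list of nonnegative vectors $y_1,\dots,y_P$, each with an *owner* in $[k]$. Every index owns a zero vector, in addition to any vectors given to it below. A *filling* is a partition $Q_1,\dots,Q_P$ of $V$ such that $|X_i|\in I_i$ for all $i$, where $X_i$ is the union of the sets $Q_j$ whose vectors $i$ owns. Its *value* is
$$\Gamma=\|V\|^2+\sum_i|X_i|^2-2\sum_j g(Q_j,y_j).$$

**Phase Zero:**

1. For a consensus instance, replace the inputs by $t^2$ independent uniform samples of them. From now on, $W$ and OPT refer to the sampled instance.
2. If $W$ is the matrix of a feasible clustering, return that clustering. Otherwise, try all relevant powers of two as values of $\tau$. One of them satisfies $\mathrm{OPT}\le k\tau^2\le4\,\mathrm{OPT}$.
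3. Cut $\{0,\dots,n\}$ into at most $2k+1$ intervals, called cells, so that each $I_i$ is a union of cells. Try all ways of specifying how many optimal cluster sizes lie in each cell. There are at most $\binom{3k}{k}\le8^k$ ways. Discard a choice unless its $k$ cells can be matched to intervals $I_i$ containing them. Replace $I_1,\dots,I_k$ by the chosen cells, in nondecreasing order.

Put $d_v=|W_v|_1$ and $\ell_v=d_v+\tau$. Let $\pi$ be the distribution on $V$ with $\pi(v)$ proportional to $1/\ell_v$.

**Phase One:** Draw a random plan. Here, to *guess* means to choose uniformly at random from the stated range.

*If $k\le t$,* then independently for each index $i$, guess one of the following three actions.

- Do nothing.
- Draw $u\sim\pi$ and give $i$ the vector $W_u$.
- Guess $s\in[t]$ and $a\in[kt^2]$, draw $u_1,\dots,u_s\sim\pi$, and give $i$ the vector $(a\epsilon\tau/s)\sum_je_{u_j}$.

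*If $k>t$,* put $\lambda(z)=\lfloor z^2/(\epsilon\tau^2)\rfloor$ and perform three steps.

1. Guess $\mathcal L\subseteq[k]$ and let $h=|\mathcal L|$. Draw $u_1,\dots,u_h\sim\pi$, and guess integers $b_1,\dots,b_h$ with $\sum_j|b_j|\le7kt$. Sort the points by $\lambda(d_{u_j})+b_j$. Give their rows $W_{u_j}$, in this order, to the indices of $\mathcal L$ in increasing order.
2. Guess $p\in\{0,\dots,kt\}$ and draw $p$ independent strands. A *strand* is a multiset of points, drawn as follows. Guess its size in $[t]$ and draw its first point from $\pi$. For each further point, start at a uniformly chosen earlier point and take two steps of the walk that moves from $u$ to $v$ with probability $W_{uv}/d_u$.

   Then guess nonnegative integers $a_S$ and $c_S$ for the strands $S$, with $\sum_Sa_S\le kt^3$ and $\sum_Sc_S\le kt^3$. The vector of $S$ is $y_S=a_S\epsilon^2\tau\sum_{u\in S}e_u$, and $c_S$ is its *tag*.
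3. Guess $k$ lists of nonnegative integers, with total length $p$ and total sum at most $kt^3$. Match the strands to the list entries in any way that pairs each tag with an equal entry, and abandon the trial if this is impossible. A strand matched into list $i$ has its vector owned by $i$.

**Phase Two:** Find a filling of least value, if there is one.

For each choice in Phase Zero, repeat Phases One and Two $\min\{k,t\}^{O(kt)}$ times. Return the clustering of the filling with the least value overall.

## 5 Analysis of the Approximation Scheme

### 5.1 Phase Zero

The first lemma is essentially that of Azgor et al. [2, Section 2.3]. The Appendix proves it in the presence of size constraints.

**Lemma 1.** *With probability at least $9/10$, every feasible $(1+O(\epsilon))$-approximation for the sampled inputs is a $(1+O(\epsilon))$-approximation for the original inputs.*

Every clustering that obeys the new intervals is feasible for the old ones. Fix the correct choices in Phase Zero. There is then an optimal clustering $\mathcal C$ whose sizes $n_i=|C_i|$ satisfy $n_1\le\dots\le n_k$ and $n_i\in I_i$.

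For $v\in C_i$, let $r_v=|W_v-C_i|_1$, and note that $|d_v-n_i|\le r_v$. Put
$$R_i=\sum_{v\in C_i}r_v,\qquad E_i=R_i+\tau^2 .$$
Thus $\sum_iR_i=\mathrm{OPT}\le k\tau^2$ and $\sum_iE_i\le2k\tau^2\le8\,\mathrm{OPT}$. We can afford an error of $O(\epsilon E_i)$ on cluster $i$.

**Lemma 2.** *We have $\sum_v1/\ell_v\le4k$. Hence $\pi(v)\ge1/(4k\ell_v)$ for all $v$.*

*Proof.* The points of $C_i$ with $d_v\ge n_i/2$ contribute at most $2$. Each of its other $z_i$ points has $r_v>n_i/2$, so $z_i^2\le z_in_i\le2R_i$. By Cauchy–Schwarz, these points contribute at most $\sum_iz_i/\tau\le\sqrt{2k\,\mathrm{OPT}}/\tau\le2k$ in total. ∎

**Definition 1.** *Cluster $C_i$ is* small *if $n_i^2\le\epsilon E_i$,* large *if $n_i^2\ge tE_i$, and* medium *otherwise.*

A small cluster has $\|C_i\|^2\le\epsilon E_i$, so the zero vector describes it well enough. A large cluster is described by one row of $W$. Call $u\in C_i$ a *representative* if $r_u\le2R_i/n_i$.

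**Lemma 3.** *The representatives of a large cluster $C_i$ have total $\pi$-probability at least $1/(24k)$. Each representative $u$ satisfies*
$$d_u\le2n_i,\qquad|d_u^2-n_i^2|\le6R_i,\qquad r_u^2\le4\epsilon R_i .$$
*In particular, $\|C_i-W_u\|^2\le4\epsilon R_i$.*

*Proof.* Since $R_i\le\epsilon n_i^2$, we have $r_u\le n_i$ and $r_u^2\le4R_i^2/n_i^2\le4\epsilon R_i$. Hence $d_u\le2n_i$ and $|d_u^2-n_i^2|\le3n_ir_u\le6R_i$. Also $\tau\le n_i$, so $\ell_u\le3n_i$. By Markov's inequality there are at least $n_i/2$ representatives, and Lemma 2 gives the probability bound. ∎

For medium clusters, the definition and Cauchy–Schwarz give
$$\tau\le\sqrt t\,n_i,\qquad R_i\le tn_i^2,\qquad\sum_{i\text{ medium}}n_i\le k\tau\sqrt{2t}\le kt\tau. \tag{5.1}$$
The *core* of a medium cluster is $K_i=\{v\in C_i:r_v\le2tn_i\}$. At most $R_i/(2tn_i)$ points of $C_i$ lie outside it. Therefore
$$|K_i|\ge n_i/2,\qquad\langle K_i,K_i\rangle\ge\langle C_i,C_i\rangle-\epsilon R_i,\qquad\ell_v\le4tn_i\ \text{ for }v\in K_i. \tag{5.2}$$

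Finally, let $u_1,\dots,u_s$ be independent uniform points of a nonempty set $K\subseteq C_i$. The vectors $|K|e_{u_j}$ have mean $K$ and squared norm $|K|^2$. As in [15], it follows that
$$\mathbf E\,\Bigl\|K-\frac{|K|}s\sum_je_{u_j}\Bigr\|^2=\frac1s\sum_{u,v\in K}(1-W_{uv})\le\frac{\min\{R_i,n_i^2\}}s. \tag{5.3}$$

### 5.2 Phase One

**Definition 2.** *A plan is* good *if it has a filling with $|X_i|=n_i$ for all $i$ and total score at least $\sum_i(\|C_i\|^2-9\epsilon E_i)$.*

**Lemma 4.** *If $k\le t$, Phase One draws a good plan with probability at least $k^{-O(kt)}$.*

*Proof.* By (2.2) and independence, it suffices that each index $i$ owns a vector $y$ with $\|C_i-y\|^2\le9\epsilon E_i$, with probability at least $k^{-O(t)}$. This is certain for a small cluster, and follows from Lemma 3 for a large one.

Let $C_i$ be medium. Put $x=\min\{1,n_i/\tau\}$, which is at least $\epsilon$. With probability $1/(3kt^3)$, the algorithm takes the third action with
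$$s=\lceil tx\rceil\le2tx,\qquad a=\lfloor n_i/(\epsilon\tau)\rfloor .$$
Both values are in range by (5.1).

For $K=C_i$, the right side of (5.3) is at most $\epsilon R_i$ if $x=1$, and at most $\epsilon n_i\tau\le\epsilon\tau^2$ otherwise. The mean of $\ell_v$ over $C_i$ is at most
$$n_i+R_i/n_i+\tau\le n_i(1+k/x^2+1/x)\le2kn_i/x^2 .$$
By Markov's inequality, at least a third of the $n_i^s$ tuples from $C_i$ have both squared error at most $3\epsilon E_i$ in (5.3) and mean $\ell$-value at most $6kn_i/x^2$.

By Lemma 2 and the AM–GM inequality, each such tuple is drawn with probability at least $(24k^2n_i/x^2)^{-s}$. So one of them is drawn with probability at least $\frac13(24k^2/x^2)^{-s}$. This is $k^{-O(t)}$, because $s\ln(1/x)\le2tx\ln(1/x)\le2t$.

Replacing $n_i$ by $a\epsilon\tau$ moves the vector by at most $\epsilon\tau$ in $\ell_1$. The final squared error is therefore at most $6\epsilon E_i+2\epsilon^2\tau^2\le7\epsilon E_i$. ∎

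**Splitting a sample into strands.** Now let $k>t$, and put $\theta=\lceil\epsilon^2\tau\rceil$. Let $C_i$ be medium and let $(u_1,\dots,u_t)\in K_i^t$. Call this tuple *accurate* if its squared error in (5.3), with $K=K_i$, is at most $2\epsilon R_i$. At least half of all tuples are accurate. Call two positions $j$ and $j'$ *linked* if
$$\sum_{v\in K_i}W_{u_jv}W_{vu_{j'}}\ge\epsilon^4n_i .$$
Each connected component of the link graph gives a multiset of points. These multisets are the *strands of the tuple*.

**Lemma 5.** *Take an accurate tuple of a medium cluster $C_i$. Let $\omega$ be $|K_i|/t$ rounded down to a multiple of $\epsilon^2\tau$, and put $y_S=\omega\sum_{u\in S}e_u$ for each strand $S$ of the tuple. There are disjoint sets $Q_S\subseteq C_i$, with sizes divisible by $\theta$, such that*
$$\sum_Sg(Q_S,y_S)\ge\|C_i\|^2-9\epsilon E_i .$$

*Proof.* Let $y=\sum_Sy_S$. Then $|y|_1=t\omega\le n_i$, and
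$$\|K_i-y\|^2\le4\epsilon R_i+2(\epsilon\tau)^2\le4\epsilon E_i .$$
By (2.2) and (5.2), $g(K_i,y)\ge\|C_i\|^2-5\epsilon E_i$.

For $v\in K_i$, put $f_S(v)=\langle e_v,y_S\rangle\ge0$, and place $v$ in a set $Q_S$ for which $f_S(v)$ is largest. Let $f(v)=\sum_Sf_S(v)$ and $\delta(v)=f(v)-\max_Sf_S(v)$. Then
$$\delta(v)^2\le f(v)\,\delta(v)\le f(v)^2-\sum_Sf_S(v)^2=\sum_{S\ne S'}f_S(v)f_{S'}(v).$$
Positions in different strands are not linked. Summing over $v\in K_i$ therefore gives
$$\sum_v\delta(v)^2\le\omega^2t^2\epsilon^4n_i\le\epsilon^4n_i^3 .$$
By Cauchy–Schwarz, $\sum_v\delta(v)\le\epsilon^2n_i^2\le\epsilon E_i$. Since $W$ is nonnegative, $\sum_S\|y_S\|^2\le\|y\|^2$. Hence
$$\sum_Sg(Q_S,y_S)\ge g(K_i,y)-2\sum_v\delta(v)\ge\|C_i\|^2-7\epsilon E_i .$$

To make the sizes divisible by $\theta$, delete at most $\theta-1<\epsilon^2\tau$ points from each $Q_S$. The total score falls by at most $2\epsilon^2\tau|y|_1\le2\epsilon^2\sqrt t\,E_i\le2\epsilon E_i$. ∎

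**Lemma 6.** *If $k>t$, Phase One draws a good plan with probability at least $t^{-O(kt)}$.*

*Proof.* The ranges for $\mathcal L$, $p$, $(b_j)$, $(a_S)$, $(c_S)$ and the lists all have size $t^{O(kt)}$. Indeed, there are at most $\binom{kt^3+kt}{kt}\le(e(t^2+1))^{kt}$ nonnegative integer sequences of a given length at most $kt$ and with sum at most $kt^3$. The offsets $b_j$, and the ways of cutting a sequence into $k$ lists, each number $2^{O(kt)}$. So we may prescribe all of these guesses, provided our values are in range.

*Drawing the representatives.* Let $\mathcal L$ index the large clusters. By Lemma 3, Step 1 draws one representative of each, in some order, with probability at least $h!/(24k)^h\ge e^{-24k}$. If $u_j$ represents $C_i$, prescribe $b_j=\lambda(n_i)-\lambda(d_{u_j})$. Then $|b_j|\le6R_i/(\epsilon\tau^2)+1$, so $\sum_j|b_j|\le7kt$.

*Drawing the strands.* Consider a strand of size $s$ of a tuple from $K_i$. Order its positions so that each one after the first is linked to an earlier one. By (5.2), two steps of the walk lead from a point to a linked point with probability at least $\epsilon^4n_i/(4tn_i)^2$. One draw therefore produces this strand with probability at least
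$$\frac1t\cdot\frac1{16ktn_i}\cdot\Bigl(\frac{\epsilon^4n_i}{t(4tn_i)^2}\Bigr)^{s-1}\ge\frac1k\,(16t^7n_i)^{-s}.$$

Choose one accurate tuple for each medium cluster. Together their strands form a multiset of some size $p\le kt$, in which no strand occurs more than $t$ times. It has at least $p!/t^p$ distinct orderings. Since $p!/k^p\ge e^{-k}$, Step 2 draws exactly this multiset with probability at least
$$\frac1{kt+1}\cdot\frac{p!}{t^pk^p}\prod_{i\text{ medium}}(16t^7n_i)^{-t}\ \ge\ t^{-O(kt)}\prod_{i\text{ medium}}n_i^{-t}.$$

There are at least $\prod_{i\text{ medium}}\frac12(n_i/2)^t$ ways to choose the tuples. The multiset of strands determines each tuple up to order, so it arises from at most $(t!)^k$ choices. Summing over the distinct multisets, Step 2 draws the strands of some choice of accurate tuples with probability at least $t^{-O(kt)}$.

When it does, take $y_S$ and $Q_S$ from Lemma 5. Prescribe $a_S=\omega/(\epsilon^2\tau)$ and $c_S=|Q_S|/\theta$. Each of the sums $\sum a_S$ and $\sum c_S$ is at most $\sum_{i\text{ medium}}n_i/(\epsilon^2\tau)\le kt^3$, by (5.1). Let list $i$ hold the tags of the strands from $C_i$ if $C_i$ is medium, and be empty otherwise.

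*The resulting plan is good.* We construct a filling. Put each small cluster on the zero vector of its own index.

Put each set $Q_S$ on $y_S$. A medium index $i$ may own strands from other clusters, but they have the same tags as the strands from $C_i$. Their sets therefore contain at most $n_i$ points in total. Distribute the unused points of medium clusters over the zero vectors so that each medium index $i$ receives exactly $n_i$ points. Scores do not depend on owners, so Lemma 5 still applies.

Each $i\in\mathcal L$ owns the row of a representative $u$ of $C_{\sigma(i)}$, for some permutation $\sigma$ of $\mathcal L$. The sequences $\lambda(n_{\sigma(i)})$ and $\lambda(n_i)$ are nondecreasing rearrangements of each other, so they are equal. Hence $|n_{\sigma(i)}^2-n_i^2|\le\epsilon\tau^2$.

Put $C_{\sigma(i)}$ on the row that $i$ owns. Then move points from sets that are too big to sets that are too small, until each $i\in\mathcal L$ has $n_i$ points. The score at $i$ can fall only if $n_{\sigma(i)}>n_i$, and then by at most
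$$2d_u(n_{\sigma(i)}-n_i)\le4(n_{\sigma(i)}^2-n_i^2)\le4\epsilon\tau^2 .$$
By Lemma 3, that score is at least $\|C_{\sigma(i)}\|^2-4\epsilon E_{\sigma(i)}$. Adding the bounds for the three kinds of cluster shows that the plan is good. ∎

### 5.3 Phase Two

**Lemma 7.** *The clustering of a filling costs at most the value of the filling. Given the vectors $Wy_j$, a filling of least value can be found in time $P^{O(1)}n\log n$.*

**Theorem 1.** *Let $k\ge2$ and $0<\epsilon\le1/2$. Given an instance of $k$-Consensus Clustering with any size constraints, a randomized algorithm returns, with probability at least $2/3$, a feasible clustering of cost at most $(1+\epsilon)\mathrm{OPT}$. It runs in time*
$$\min\{k,1/\epsilon\}^{O(k/\epsilon)}\,n\log^2n .$$
*The same holds for every positive semidefinite instance of MIN-$k$-CC, with a fixed polynomial in the input length in place of $n\log^2n$.*

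*Proof.* By Lemmas 4 and 6, the repetitions produce a good plan with probability at least $9/10$. By (2.1), a good plan has a filling of value at most
$$\mathrm{OPT}+18\epsilon\sum_iE_i\le(1+144\epsilon)\mathrm{OPT}.$$
Lemmas 7 and 1 give the ratio $1+O(\epsilon)$ with probability at least $4/5$. Dividing $\epsilon$ by a constant gives the stated ratio.

For a sampled consensus instance, a nonzero OPT lies in $[t^{-2},n^2]$, so there are $O(\log(nt))$ values of $\tau$. A product $Wy$, and in particular a row of $W$, is computed in time $O(t^2n)$ by summing $y$ over the clusters of each input. One trial thus takes time $(kt)^{O(1)}n\log n$, and the bound follows.

For a general semidefinite matrix, the number of values of $\tau$ and the time for a product $Wy$ are polynomial in the input length. ∎

### 5.4 Arbitrary weights

A metric instance need not be semidefinite, and then a score may overestimate $\langle Q,Q\rangle$. However, Lemmas 2 and 3 and the bounds (5.1) and (5.2) do not use semidefiniteness. The Appendix combines them with the weak regularity lemma of Frieze and Kannan to prove the following.

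**Theorem 2.** *MIN-$k$-CC with arbitrary weights in $[0,1]$ and arbitrary size constraints has a randomized $(1+\epsilon)$-approximation algorithm. Its running time is $2^{2^{\mathrm{poly}(k/\epsilon)}}$ times a fixed polynomial in the input length.*

## 6 A Matching Lower Bound

We use randomized Gap-ETH [9, 20]. After the standard reduction to bounded occurrence [21], it asserts that the following holds for some constants $\gamma,c_0>0$ and $\Delta$. Consider 3-CNF formulas with $N$ clauses, in which each variable occurs at most $\Delta$ times. No bounded-error algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.

### 6.1 The construction

Put $\chi=2\Delta+1$. Fix an integer $\mu\ge8(\Delta+80\chi)/\gamma$, and let $k_0\ge(80\mu/\gamma)^2$. For $k_0\le k\le N/k_0$, define
$$q=\lfloor\tfrac12\log_2\min\{k,N/k\}\rfloor,\qquad D=2^q,\qquad\rho=\lceil9\chi N/(qk)\rceil,$$
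$$B=\mu q,\qquad\Lambda=4B\rho,\qquad L=\mu^2\Lambda,\qquad w=2B/L .$$
Since $q\le D\le\sqrt{N/k}$, we have $\rho\ge27D$ and $k\Lambda\le40\chi\mu N$.

**Groups and palettes.** Greedily colour the variables with $\chi$ colours, so that the variables of each clause have distinct colours. Divide each colour class into at most $4N/q$ *groups* of at most $q$ variables. A group and a clause are *incident* if they share a variable. Each group is incident to at most $\Delta q\le B$ clauses.

Choose pairwise disjoint $D$-subsets of $[k]$, called *palettes*, with $\lfloor k/(\chi D)\rfloor\ge k/(2\chi D)$ of them for each colour. Distribute the groups of each colour evenly over its palettes. A palette then serves at most $D\rho$ groups, and there are at most $k\rho$ groups in total. The groups incident to a clause have disjoint palettes.

For each group $a$, independently choose a uniformly random bijection $\psi_a$ from its palette to $\{0,1\}^q$. We read $\psi_a(i)$ as an assignment to the group, ignoring spare bits.

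**Points.** The points are divided into *atoms* of four kinds:

- $k$ *anchors* $A_1,\dots,A_k$, each of $L$ points;
- a *block* $H_a$ of $B$ points for each group $a$;
- a single point for each clause;
- single *filler* points, which bring the number of points outside the anchors to $k\Lambda$.

Points outside the anchors are *light*. Blocks and clauses are also *listed*, and we let $T\le2Bk\rho=k\Lambda/2$ be the number of listed points. The list of $H_a$ is the palette of $a$. The list of a clause contains $i$ if $i$ lies in the palette of an incident group $a$ and $\psi_a(i)$ satisfies the clause. A list has at most $3D$ entries, and each index is listed by at most $2BD\rho$ points.

**Input clusterings.** We describe a random clustering. Start with each atom as its own cluster, and do at most one of the following.

1. With probability $1/4$ for each $j\in\{1,2,3\}$, every clause joins the block of its $j$th variable, if it has one.
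2. With probability $4Dw=2D/(\mu^2\rho)<1/4$, the listed atoms choose pairwise independent uniform positions in $[4D]$. An atom joins $A_i$ if its list has the entry $i$ at the chosen position.

Pairwise independence needs only a sample space of polynomial size. The probabilities therefore have a polynomially bounded common denominator, and the distribution is realized by $N^{O(1)}$ input clusterings.

Between different atoms, write $W=W^1+W^2$ for the contributions of the two cases.

- $W^1$ equals $1/4$ between a clause and a point of an incident block. Its other nonzero entries join two clauses, and these sum to at most $\Delta q$ in each row. Every row of $W^1$ sums to at most $2B$.
- $W^2$ equals $w$ between a point of $A_i$ and a point that lists $i$. Its other nonzero entries join two listed points, and are at most $4Dw\cdot3D/(4D)^2\le w$.

In case 2, the expected size of the cluster of any given point is at most $L+B+2BD\rho/(4D)\le L+\Lambda$. In the other cases, no cluster has more than $L$ points. So every row of $W$ sums to at most $L+\Lambda$. Applying (2.1) to $k$ equal clusters gives
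$$\mathrm{OPT}\le2k(L+\Lambda)^2=O(N^2/k). \tag{6.1}$$

A clustering that keeps the atoms whole has cost
$$F(\mathcal X)=F_0+\sum_i|X_i|^2-4G(\mathcal X). \tag{6.2}$$
Here $F_0$ does not depend on $\mathcal X$, and the *gain* $G$ is the sum of $W_{uv}$ over unordered co-clustered pairs from different atoms.

### 6.2 The cost of the instance

**Lemma 8.** *An optimal $k$-clustering keeps the atoms whole. Each of its clusters contains exactly one anchor and at most $2\Lambda$ light points.*

Put $\Phi=F_0+k(L+\Lambda)^2-8BT-BN$, a number computable in polynomial time.

**Lemma 9.** *If the formula is satisfiable, then $\mathrm{OPT}\le\Phi+\gamma BN/4$ with probability at least $3/4$.*

*Proof.* Fix a satisfying assignment, and set spare bits to zero. Each group $a$ selects the index that $\psi_a$ maps to its values. Attach each clause to a group that satisfies it. A block together with its attached clauses is a *bundle*, and has at most $2B$ points.

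The selections are independent and uniform on the palettes. So the number $Z_i$ of groups that select $i$ has mean and variance at most $\rho$. Applying $(z-\rho)_+\le z^2/(4\rho)$ to $z=Z_i-\mathbf EZ_i$ gives $\mathbf E(Z_i-2\rho)_+\le1/4$. With probability at least $3/4$, therefore, $\sum_i(Z_i-2\rho)_+\le k$.

Place $\min\{Z_i,2\rho\}$ of the bundles that selected $i$ with $A_i$. They contain at most $\Lambda$ points. Place each remaining bundle in a cluster that currently has at most $\Lambda/2$ light points. Such a cluster exists because $T\le k\Lambda/2$. Use the fillers to bring every cluster to size $L+\Lambda$.

In a bundle placed as selected, each point gains $wL=2B$ from the anchor, and each clause gains $B/4$ from the block. Each of the at most $k$ other bundles forfeits at most $5B^2$ of this. Hence
$$G\ge2BT+BN/4-5kB^2 .$$
Finally, $5kB^2\le5\mu BN\sqrt{k/N}\le\gamma BN/16$, and (6.2) gives the claim. ∎

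**Lemma 10.** *If every assignment violates at least $\gamma N$ clauses, then $\mathrm{OPT}\ge\Phi+\gamma BN/2$.*

*Proof.* Take an optimal clustering, and use Lemma 8 to number it so that $A_i\subseteq X_i$. Call a listed point of $X_i$ *stray* if $i$ is not on its list. We bound the gain in four parts.

1. Pairs that meet an anchor contribute $2B$ for each listed point that is not stray. Entries of $W^1$ at stray points contribute at most $2B$ for each stray point. Together this is at most $2BT$.
2. Entries of $W^1$ between clauses contribute at most $\Delta qN=\Delta BN/\mu$.
3. Entries of $W^2$ between light points contribute at most $wk\Lambda^2\le80\chi BN/\mu$.
4. There remains $B/4$ for each clause and incident block $H_a$ that lie in the same cluster $X_i$, with neither stray. Then $i$ is in the palette of $a$ and on the list of the clause. The palettes incident to the clause are disjoint, so $a$ is unique and $\psi_a(i)$ satisfies the clause. Give each group whose block is not stray the values $\psi_a(i)$, where $H_a\subseteq X_i$. This satisfies every clause counted here, so the contribution is at most $(1-\gamma)BN/4$.

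By the choice of $\mu$, $G\le2BT+BN/4-\gamma BN/8$. Since $\sum_i|X_i|^2\ge k(L+\Lambda)^2$, the claim follows from (6.2). ∎

The theorem allows any rate of growth of $k$ against $1/\epsilon$, from constant $k$ to constant $\epsilon$.

**Theorem 3.** *Assume Gap-ETH. There are constants $c>0$ and $k_0$ with the following property. Let $k=k(N)$ be computable in time $N^{O(1)}$, with $2\le k\le N/k_0$ for large $N$. Then there is $\epsilon=\epsilon(N)$ with*
$$(k/\epsilon)\log\min\{k,1/\epsilon\}=\Theta(N)$$
*such that no bounded-error algorithm $(1+\epsilon)$-approximates $k$-Consensus Clustering, for these pairs $(k,\epsilon)$, in time $\min\{k,1/\epsilon\}^{ck/\epsilon}(nm)^{O(1)}$. This holds without size constraints.*

*Proof.* The case $k<k_0$ is in the Appendix. Otherwise use the construction above, which takes polynomial time, and put $\epsilon=c_1qk/N$. By (6.1), a small enough constant $c_1$ ensures that $\epsilon\,\mathrm{OPT}<\gamma BN/4$.

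Run the approximation algorithm, and accept if its output costs less than $\Phi+\gamma BN/2$. By Lemma 9, a satisfiable formula is accepted with probability at least $1/2$. By Lemma 10, a formula of the other kind is never accepted. Two repetitions give bounded error.

Since $\sqrt{N/k}\le1/\epsilon\le N/(c_1k)$, we have $\log\min\{k,1/\epsilon\}=\Theta(q)$. Also $k/\epsilon=N/(c_1q)$. This proves the displayed relation, and shows that the test runs in time $2^{O(cN)}N^{O(1)}$. For small $c$, that contradicts Gap-ETH. ∎

## 7 Conclusions

Under Gap-ETH, the dependence of approximation schemes for $k$-Consensus Clustering on $k$ and $\epsilon$ is now determined up to the constant in the exponent. It can be attained in time nearly linear in $n$, and with exact size constraints.

Two questions remain open here. One is whether a deterministic algorithm can match Theorem 1. The other concerns weights that are not semidefinite. For those, Theorem 2 adds size constraints, but is doubly exponential in its parameters and so slower than the unconstrained scheme of [17].

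## A Proofs

### A.1 Proofs from Phases Zero and Two

**Proof of Lemma 1.** In this proof, $W$, $F$, OPT and $\mathcal C$ refer to the original instance, and $\hat W$ and $\hat F$ to the sample. Write $|\cdot|_2$ for the Frobenius norm. We have $\mathbf E\hat F(\mathcal C)=\mathrm{OPT}$ and
$$\mathbf E\,|\hat W-W|_2^2=\epsilon^2\sum_{u,v}W_{uv}(1-W_{uv})\le\epsilon^2\,\mathrm{OPT}.$$
With probability at least $9/10$, neither quantity exceeds twenty times its mean.

Suppose this happens, and let $\hat F(\mathcal X)\le(1+O(\epsilon))\hat F(\mathcal C)$. The matrix $Z=M^{\mathcal X}-M^{\mathcal C}$ has entries in $\{0,\pm1\}$, so $|Z|_2^2\le\hat F(\mathcal X)+\hat F(\mathcal C)=O(\mathrm{OPT})$. By (2.1) and Cauchy–Schwarz,
$$F(\mathcal X)-F(\mathcal C)=\hat F(\mathcal X)-\hat F(\mathcal C)+2\sum_{u,v}(\hat W-W)_{uv}Z_{uv}\le O(\epsilon)\,\mathrm{OPT}.\qquad∎$$

**Proof of Lemma 7.** Since $W$ is nonnegative, $\sum_i\|X_i\|^2\ge\sum_j\|Q_j\|^2$. Since it is semidefinite, $\|Q_j\|^2\ge g(Q_j,y_j)$. So (2.1) gives $F(\mathcal X)\le\Gamma$.

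To minimize $\Gamma$, send one unit of flow from each point $v$ to a vector $y_j$, at cost $-4\langle e_v,y_j\rangle$. The unit continues to the owner of $y_j$ and then to a sink. Index $i$ may send at most $\max I_i$ units, and its $s$th unit costs $2s-1$. Subtract a sufficiently large constant from the cost of its first $\min I_i$ units. The marginal costs remain nondecreasing. If a filling exists, an integral minimum-cost flow is a filling of least value.

Insert the points one at a time, routing each along a shortest residual path to the sink. This keeps the flow optimal. A path visits an earlier point only to move it from one vector to another. For each ordered pair $(j,j')$, keep the points of $Q_j$ in a heap ordered by the cost of moving them to $Q_{j'}$. A shortest path can then be found by Bellman–Ford on $O(P)$ nodes. It moves at most $P$ points, each needing $O(P)$ heap operations. ∎

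### A.2 Proof for arbitrary weights

We use the following form of the theorem of Frieze and Kannan [12, 13]. Let $A\in[0,1]^{U\times U}$ and $\xi>0$. In time $2^{\mathrm{poly}(1/\xi)}$ times a polynomial, and with constant probability, one can find a sum $\tilde A$ of $O(1/\xi^2)$ matrices, each constant on a combinatorial rectangle and zero elsewhere, such that
$$|S^{\mathsf T}(A-\tilde A)S'|\le\xi|U|^2\qquad\text{for all }S,S'\subseteq U .$$

**Proof of Theorem 2.** Perform Step 2 of Phase Zero, and fix an optimal $\mathcal C$ with $n_i\in I_i$. Use the notation of Section 5.1, and guess which clusters are small, medium and large. We impose constraints on a clustering $\mathcal X$. If all guesses are right, $\mathcal C$ satisfies them.

*Large clusters.* Draw $u\sim\pi$, which is a representative of $C_i$ with probability at least $1/(24k)$. Let $Y_i=\{v:W_{uv}>1/2\}$. By Lemma 3,
$$|Y_i\triangle C_i|\le2r_u\le4\sqrt{\epsilon E_i}.$$
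Guess $z_i=\lceil E_i/\tau^2\rceil\in[k+1]$ and put $\beta_i=\lfloor4\tau\sqrt{\epsilon z_i}\rfloor$. Require
$$|X_i\setminus Y_i|\le\beta_i,\qquad|X_i\cap Y_i|\ge|Y_i|-\beta_i .$$
By (2.2), every set that obeys these constraints satisfies
$$|\langle X_i,X_i\rangle-g(X_i,Y_i)|\le4\beta_i^2\le128\epsilon E_i. \tag{A.1}$$

*Medium clusters.* By (5.1) and (5.2), all cores lie in $U=\{v:\ell_v\le4kt^2\tau\}$. Lemma 2 gives $|U|\le16k^2t^2\tau$. Apply the Frieze–Kannan theorem to the restriction of $W$ to $U$, with $\xi=\epsilon/(16k^2t^2)^2$, so that $\xi|U|^2\le\epsilon\tau^2$.

The sides of the rectangles divide $U$ into $2^{O(1/\xi^2)}$ classes $U_j$. If $S,S'\subseteq U$ meet every class in equally many points, then $|\langle S,S\rangle-\langle S',S'\rangle|\le2\epsilon\tau^2$.

For each medium $i$ and each $j$, guess $|K_i\cap U_j|/|U_j|$ rounded down to a multiple of $\xi$. Multiplying by $|U_j|$ and rounding up gives an integer $c_{ij}$ with
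$$|K_i\cap U_j|-\xi|U_j|\le c_{ij}\le|K_i\cap U_j| .$$
Require $|X_i\cap U_j|\ge c_{ij}$.

Choose $S\subseteq X_i\cap U$ and $S'\subseteq K_i$ with exactly $c_{ij}$ points in each class. Then $|K_i\setminus S'|\le\xi|U|$. By nonnegativity and (5.2),
$$\langle X_i,X_i\rangle\ge\langle S,S\rangle\ge\langle S',S'\rangle-2\epsilon\tau^2\ge\langle K_i,K_i\rangle-4\epsilon\tau^2\ge\langle C_i,C_i\rangle-4\epsilon E_i. \tag{A.2}$$

*Small clusters.* No constraint is needed, since $\langle X_i,X_i\rangle\ge0\ge\langle C_i,C_i\rangle-\epsilon E_i$.

Now minimize $\sum_i|X_i|^2-2\sum_{i\text{ large}}g(X_i,Y_i)$ subject to these constraints and to $|X_i|\in I_i$. For each $i$, the added constraints bound the intersections of $X_i$ with disjoint sets. The problem is therefore a minimum-cost flow with integral lower and upper capacities: a point reaches index $i$ through a node for the set that contains it, or directly if it lies in none. It is solved in polynomial time.

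The clustering $\mathcal C$ is a candidate solution. By (A.1), applied to both $X_i$ and $C_i$, and by the bounds for medium and small clusters, the minimizer costs at most
$$\mathrm{OPT}+O(\epsilon)\sum_iE_i=(1+O(\epsilon))\mathrm{OPT}.$$
For the right $\tau$, all guesses succeed together with probability at least $2^{-2^{\mathrm{poly}(kt)}}$. Repeat accordingly, return the cheapest clustering found, and rescale $\epsilon$. ∎

### A.3 Proofs from the lower bound

**Proof of Lemma 8.** Two points $u,v$ of one atom have equal rows, and $W_{uv}=1$. Suppose they lie in different clusters. Consider moving $u$ to the cluster of $v$ and, separately, moving $v$ to the cluster of $u$. The two changes in cost sum to $4(1-2W_{uv})<0$, so one move is an improvement. Hence atoms are whole, and (6.2) applies.

Let a cluster $X$ contain a light atom $Q$, and suppose $|X|>L+\Lambda$. A smallest cluster $Y$ has $|Y|\le L+\Lambda$. Moving $Q$ to $Y$ changes the cost by at most
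$$2|Q|\,(|Y|-|X|+|Q|)+4|Q|\,(w|X|+2B).$$
This must be nonnegative, and $|Q|\le B$, so $(1-2w)|X|\le L+\Lambda+5B$. On the other hand, $\Lambda\ge13B$ gives
$$(1-2w)(L+2\Lambda)\ge L+2\Lambda-8B\ge L+\Lambda+5B .$$
Every cluster with a light point therefore has size at most $L+2\Lambda\le3L/2$.

Suppose a cluster $X$ contains two or more anchors. It then has no light points, and so no gain. Some other cluster $Y$ has no anchor, and $|Y|\le3L/2$.

If $|Y|<L$, moving an anchor from $X$ to $Y$ lowers the sum of squares and loses no gain.

Otherwise, exchange an anchor of $X$ for atoms of $Y$ of total size $L-z$, where $L/8\le z\le L/4$. This is possible because $B\le L/8$. The sum of squares changes by $2z(|Y|-|X|+z)\le-L^2/16$. The gain falls by at most $L(w|Y|+2B)\le5BL$. Since $L>320B$, the cost decreases.

Both cases contradict optimality. So each cluster has exactly one anchor, and the size bound leaves room for at most $2\Lambda$ light points. ∎

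**Proof of Theorem 3 for $2\le k<k_0$.** By the standard linear-size reductions [21], Gap-ETH gives constants $\gamma'>0$ and $\Delta'$ for which the following task needs time $2^{\Omega(N)}$: in a graph with $N$ vertices and maximum degree $\Delta'$, find a cut within $\gamma'N$ edges of the maximum. We encode the graph by two-cluster inputs, a case already known to be NP-hard [11].

Divide the edges into $2\Delta'$ matchings. To draw an input clustering, choose one matching uniformly. Give pairwise independent uniform bits to its edges and to its unmatched vertices. An unmatched vertex goes to the side named by its bit. The two ends of a matched edge go to opposite sides, in the order named by its bit.

This distribution is realized by $N^{O(1)}$ inputs. It gives $W_{uv}=\frac12-\frac1{4\Delta'}$ on edges, and $W_{uv}=\frac12$ on other pairs of distinct vertices.

Add $k-2$ sets of $N^2$ new points, each of which is a cluster in every input. A clustering that has these sets as clusters costs at most $N^2$. Splitting one of them, or adding a point to one, costs more than $N^2$.

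So an optimal clustering uses at most two clusters for the graph. Its cost is a constant plus $1/\Delta'$ times the number of uncut edges. Take $\epsilon=\gamma'/(\Delta'N)$. For large $N$, a $(1+\epsilon)$-approximation also has the new sets as clusters, because any violation costs at least $2(N^2-1)$. It therefore yields a cut within $\gamma'N$ edges of the maximum.

Since $2\le k<k_0$, we have $(k/\epsilon)\log\min\{k,1/\epsilon\}=\Theta(N)$, and the theorem follows for small $c$. ∎
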